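# THE PRICE OF PARALLEL REASONING: WORK–CALL TRADE-OFFS FOR MULTI-HOP SEARCH IN HARD-ATTENTION LOOPED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A looped Transformer can replace a long chain of thought (CoT) by a few parallel updates. For parity, this costs only a constant factor in work. We prove, without complexity assumptions, that for multi-hop search it costs a polynomial factor. The lower bounds cover hard attention with polylogarithmically many heads and arbitrary width, precision, and positionwise maps, even when dense attention is free.

Our first task checks a list of $k$-hop queries against a labeled graph. On $N$ tokens, CoT uses linear work, and a loop with work $N^2$ uses $O(\log k)$ calls. Yet for every $\gamma>0$, suitable instance sizes, and sufficiently large $k\le\log N/\log\log N$, every loop with work $N^{2-\gamma}$ needs $\Omega(k)$ calls. Our second task is $k$-hop reachability with $n$ vertices per level and out-degree $D$, where $D^k\le\sqrt n$. Its optimal work at $R$ calls is $N\cdot D^{\Theta(k/R)}$ for $\log k\ll R\ll\min\{k,\sqrt{k\log D/\log\log n}\}$. The lower bounds also hold for concurrent-write PRAMs, giving an unconditional form of the transitive-closure bottleneck for short paths. Exact softmax attention is not covered.

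## 1 INTRODUCTION

A language model can spend inference-time computation in sequence, by generating tokens, or in parallel, by applying a shared block to many latent positions. We call the positions *rows* and each application a *call*. Much of the theoretical case for looping rests on tasks where logarithmically many calls replace a long sequential computation, such as group products, multi-hop retrieval, and graph reachability (Sanford et al., 2024; Saunshi et al., 2025; Merrill & Sabharwal, 2025).

Anonymous (2026) observes that such comparisons should also count work, since a call evaluates every row. That paper shows that the loop's advantage survives this accounting for parity and for products in a fixed group. We ask whether it survives for search: *when a loop can follow $k$ hops in $O(\log k)$ calls, can it do so with about the work of CoT?*

**From short summaries to large tables.** A block of a parity instance is summarized by one bit. A block of a multi-hop query is summarized by a table that gives an endpoint for every possible starting vertex. Parallel algorithms compute the whole table before learning which entry is needed, whereas CoT computes only that entry. We show that no hard-attention loop avoids this expense.

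**Two tasks with linear sequential work.** The first task supplies a labeled graph and a list of label sequences, and asks whether any of them leads from $s$ to $t$. One may view the labels as relations in a knowledge graph, or the graph as an automaton. The second task is directed reachability.

**Model and accounting.** Our constructions use constant width and pay for every update and source read. Our lower bounds allow arbitrary states and charge only for the number of rows.

**Main findings.** Let $N$ be the size of the graph, $n$ the number of vertices per level, and $g_n=\log n/\log\log n$.

1. **A nearly quadratic threshold.** For suitable instance sizes and $k$ between a large constant and $g_n$, the first task takes $\Theta(k)$ calls at every work budget from linear to $N^{2-\gamma}$. At work $N^2$ it takes $O(\log k)$ calls (Theorem 3).
2. **A matching trade-off for reachability.** In the range stated in the abstract, advancing $b$ hops per call multiplies the necessary work by $D^{\Theta(b)}$ (Theorem 4). On graphs of out-degree two, a problem solvable in $O(\log\log n)$ calls needs $\Omega(\sqrt{g_n})$ calls at work $N\operatorname{polylog}N$.
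3. **The same lower bounds in other models.** They hold for priority CRCW PRAMs, for unbounded fan-in circuits, and for softmax models with bounded values that tolerate inverse-polylogarithmic attention error (Corollary 6).

**Scope and limitations.** Paths have at most logarithmic length, and the call lower bounds stop at order $g_n$. We do not determine the constant in the reachability exponent or prove that $O(\log k)$ calls are optimal at large budgets. The results concern what can be computed, not what training finds.

## 2 RELATED WORK

Table 1 lists the closest results. To our knowledge, no earlier unconditional bound shows that a general parallel machine needs superlinear work for distance-$k$ reachability once its time is well above $\log k$.

Table 1: Selected comparisons. Input formats and attention models differ.

| Paper | Model | Central result |
|---|---|---|
| Anonymous (2026) | CoT, loop | Logarithmic calls at linear work for parity and fixed groups |
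| Sanford et al. (2024) | Transformer | $k$ hops along one relation in $O(\log k)$ layers |
| Merrill & Sabharwal (2025) | Padded loop | Reachability in logarithmic depth |
| Chen et al. (2024) | Causal Transformer | Width lower bounds for composition at constant depth |
| Rossman (2014); Chen et al. (2016) | Circuits | Distance-$k$ lower bounds at depths up to order $\log k$ |
| **This paper** | **Loop, PRAM** | **Work lower bounds at depths between $\log k$ and $k$** |

**Work-efficient parallel search.** The apparent need for extra work in fast reachability algorithms is called the transitive-closure bottleneck (Karp & Ramachandran, 1990). Hesse (2003) proves an obstruction for methods that add shortcut edges. In contrast, undirected connectivity at diameter $k$ takes randomized time $O(\log k+\log\log n)$ with linearly many processors (Liu et al., 2020). Corollary 6 rules out a directed analogue. Theorem 3 shows that the factor of $n$ paid by parallel simulation of an $n$-state automaton (Ladner & Fischer, 1980) is essentially necessary for batches of short words.

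**Other polynomial lower bounds.** Choudhury et al. (2026) and Chukhin (2026) prove constant-depth size bounds for orthogonal vectors, a problem believed to be hard sequentially as well. Ding (2026) bounds the sparsity of top-$k$ attention. Our tasks have linear sequential work, and our bounds concern workspace at growing depth.

**Lower-bound tools.** We apply the switching lemma (Håstad, 1986) to unbounded states, following Beame & Håstad (1989). The method of planting a structure and tracking which of its parts each gate depends on is due to Rossman (2008; 2014). The new step bounds how far along a path this dependence can spread in one attention layer.

## 3 A COMMON COMPUTATIONAL MODEL

Logarithms are to base two, and $n$ is sufficiently large throughout.

### 3.1 TWO SEARCH TASKS

A graph has levels $V_0,\dots,V_k$, each a copy of $[n]$. It is given by a *table* $x$ with $N=knD$ entries. The entry $x(j,u,a)\in V_j$ is the endpoint of the edge that leaves $u\in V_{j-1}$ with label $a\in[D]$. A *word* in $[D]^k$ therefore leads from any $s\in V_0$ to a vertex of $V_k$.

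- **PATHS.** Given $x,s,t$ and $Q\le n$ words, decide whether one of these words leads from $s$ to $t$.
- **REACH.** Given $x,s,t$, decide whether any word leads from $s$ to $t$.

Each vertex or label in the input is one token, so both inputs have $\Theta(N)$ tokens.

### 3.2 ARCHITECTURE

**Definition 1 (Network).** A network has $m$ rows, $L$ layers, and $H$ heads. The initial state $\sigma_v^0$ of row $v$ is a function of at most one token.

In layer $\tau$, each head of row $w$ scores every row $v$ by an arbitrary real function of $(\sigma_w^{\tau-1},\sigma_v^{\tau-1})$. It selects the best row, with ties broken by a fixed order. The state $\sigma_w^\tau$ is an arbitrary function of $\sigma_w^{\tau-1}$ and the indices and states of the selected rows. All these functions may vary with the layer, head, and row indices.

The answer is a function of $\sigma_1^L$. A randomized network is a distribution over networks with the same $m,L,H$.

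A *loop* uses a fixed number of layers per call and a fixed number for encoding and readout. We allow it $H\le(\log n)^{O(1)}$ heads.

The loops of Anonymous (2026) have this form. Source lists, masks, and indexed reads can be encoded in scores. Controller and halting records can be fetched by a constant number of extra layers per call. Frozen records are rows that keep their states.

### 3.3 WHAT IS CHARGED?

**Definition 2 (Resources).** As in Anonymous (2026), *work* counts the creation of every record, every update of a mutable row, and every source read. A *gather* reads one addressed record, and a *scan* pays for each record it scores. We impose no balance condition on row costs. Algorithms have error at most a fixed $\delta<1/2$ on every input, and call counts may be worst-case expectations.

The lower bounds use only that work is at least $m$. By Markov's inequality, a loop with $R$ expected calls can be truncated to a network with $L=O(R+1)$ layers and error at most $(\delta+1/2)/2$.

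The upper bounds are deterministic and exact. They use constant width, a constant number of heads, and $O(\log n)$-bit records. An input or CoT token occupies one record and is written at unit cost.

## 4 A WORK THRESHOLD FOR MULTI-HOP QUERIES

Following each query hop by hop takes $Qk$ reads. Pointer doubling follows each query from every vertex, which takes about $n$ times as many. The next theorem shows that polynomially smaller budgets give only a constant-factor saving in calls.

**Theorem 3 (Threshold for PATHS).** *Fix $0<\varepsilon<1$. Let $D=\lceil n^\varepsilon\rceil$, $Q\le n/\log^2n$, and $k_0\le k\le\log n$, where $k_0$ is a sufficiently large constant.*

*(i) CoT solves PATHS with work $O(N)$. So does a loop with $O(k)$ calls.*

*(ii) A loop solves PATHS with $O(\log k)$ calls and work $O(N+nQk\log k)$.*

*(iii) Every loop for PATHS with at most $n^{1-\varepsilon}Q$ rows needs $\Omega(\min\{k,g_n\})$ calls.*

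Take $Q=\lfloor n/\log^2n\rfloor$ and $\varepsilon<1/3$. Then $N=n^{1+\varepsilon+o(1)}$ and $n^{1-\varepsilon}Q\ge N^{2-3\varepsilon}$, which gives Table 2.

Table 2: Fewest calls for PATHS at these sizes, for $k_0\le k\le g_n$ and a large constant $K$.

| Work | Loop calls |
|---|---|
| $KN$ | $\Theta(k)$ |
| $N^{2-3\varepsilon}$ | $\Theta(k)$ |
| $N^2$ | $O(\log k)$ |

Part (iii) counts rows, so it is also a lower bound on padding. A dense hard-attention loop of any width needs more than $N^{2-3\varepsilon}$ positions to use $o(k)$ calls.

## 5 WORK, CALLS, AND BRANCHING

In REACH no label sequence is supplied, and the cost of speed depends on how quickly paths branch.

**Theorem 4 (Frontier for REACH).** *There are constants $c,K>0$ such that the following holds. Let $D\ge2$, $D^k\le\sqrt n$, and*
$$1\le R\le c\min\Bigl\{k,\sqrt{k\log D/\log\log n}\Bigr\}.$$
*Every loop for REACH with $R$ calls has at least $N\cdot D^{\Omega(k/R)}$ rows. If also $R\ge K\log k$, the optimal work is*
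$$N\cdot D^{\Theta(k/R)}.$$
*CoT, and a loop with $O(k)$ calls, solve REACH with work $O(N)$.*

Suppose first that $k\le\sqrt{g_n}$ is large and $D=\lfloor n^{1/(2k)}\rfloor$. Then work $N\operatorname{polylog}N$ forces $\Omega(k)$ calls, so level-by-level search is optimal up to a constant factor.

Now let $D=2$ and $k=\lfloor\frac12\log n\rfloor$. Work $N^{1+o(1)}$ suffices for $O(\log\log n)$ calls, but work $N\operatorname{polylog}N$ forces $\Omega(\sqrt{g_n})$ calls.

**Why a square root appears.** With unbounded states, every vertex can collect its depth-$b$ out-tree in $O(b\log D)$ calls, using $O(N)$ rows in total. Search then advances $b$ hops per call. Optimizing $b$ gives $O(\min\{k,\sqrt{k\log D}\})$ calls. For unrestricted states, the range of the row bound is therefore optimal up to a factor $O(\sqrt{\log\log n})$.

## 6 A COMMON LOWER BOUND

Both lower bounds follow from one statement about a fixed set of words. Call a nonempty $\mathcal A\subseteq[D]^k$ *$(\ell,\pi)$-spread* if, at any $\ell+1$ consecutive positions, each pattern occurs in at most a $\pi$ fraction of its words.

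**Theorem 5 (Rows needed to save layers).** *Fix $0<\varepsilon<1$, $\delta<1/2$, and an integer $\ell\ge1$. There is an integer $C\ge4$ with the following property. Let $k\le\log n$ and $D\le n$, and let $\mathcal A$ be $(\ell,\pi)$-spread with $|\mathcal A|\le n/\log^2n$. Suppose a randomized network with $1\le L\le k/C$ layers decides, with error at most $\delta$, whether a word of $\mathcal A$ leads from $s$ to $t$. Then*
$$m>\frac{\min\{n/\pi,\ n^{2-\varepsilon}\}}{(H\log n)^{CL}}.$$

**Proof overview.** Plant a path from $s$ to $t$ in a random graph, with a switch for each of its edges. A state can easily depend on an initial or final segment of this path, because $s$ and $t$ are known. To depend on an interior segment, it must guess where that segment lies. With too few rows, no state guesses a long segment or two separated segments.

This alone does not bound depth. A dense head sees rows that hold every short segment, and it might combine them in one step. For example, each planted edge might demote the current winner and expose a row that holds the next edge.

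We exclude this with a *shortlist*. Only $M\ll n$ rows depend on the interior at all. If such a row wins under some setting of the switches, it outranks every unaffected row. Settings for separated segments can be combined, which places many such winners among the top $M$ rows on a single input. That input is independent of where the segments lie, so its top $M$ rows are unlikely to touch many of them. Hence each layer advances only a constant distance from either end of the path.

Appendices A and B prove Theorem 5. Appendix C derives Theorems 3 and 4.

## 7 OTHER EXECUTION MODELS

In a *softmax network*, each head returns the softmax-weighted average of value vectors in $[-1,1]^d$. Call the network *$\eta$-tolerant* if it stays correct whenever each head output is perturbed by at most $\eta$ per coordinate.

**Corollary 6.** *The lower bounds in Theorems 3 and 4 hold for:*

*(a) randomized priority CRCW PRAMs with unlimited memory, word size, and local computation, where calls are steps and rows are processors and input cells;*

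*(b) unbounded fan-in AND/OR/NOT circuits, where calls are depth and rows are gates and input bits;*

*(c) $\eta$-tolerant softmax loops with $d\le n^{O(1)}$ and $H,1/\eta\le(\log n)^{O(1)}$.*

The simulations are in Appendix D.

## 8 DISCUSSION

Logarithmic call counts can conceal very different costs. A loop computes parity in few calls at the work order of CoT. On multi-hop queries, in the range studied here, any asymptotic saving in calls requires nearly quadratic work. Extra width, extra precision, and dense attention do not remove this requirement.

Two questions remain. The first is whether exact softmax averages can evade the bounds. The second is whether plain reachability, on graphs with $D^k\gg n$, has a fixed polynomial threshold like that of Theorem 3.

## A STATES HAVE FEW ESSENTIAL SETS

In Appendices A and B, fix $\mathcal A$, $s$, and the network's coins. A *state* is one of the $m(L+1)$ functions $\sigma_v^\tau$ of the table and the target $t$.

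The restriction $\mathcal R_p$ independently leaves each Boolean variable free with probability $p$, and otherwise sets it uniformly. We use the following form of Håstad's lemma.

**Lemma 7 (Switching; Thapen, 2022, Lemma 1).** *Take an ordered list of conjunctions of width at most $\Delta$, and let $p<1/9$. Under $\mathcal R_p$, its canonical decision tree has depth at least $d$ with probability at most $(9p\Delta)^d$.*

The canonical tree repeatedly queries the free variables of the first conjunction not yet falsified. It therefore identifies the first satisfied conjunction.

For tables $y,y'$ and a set $K$ of table positions, let $y^K$ take its entries from $y'$ on $K$ and from $y$ elsewhere. Fix a target. A nonempty $K$ is *essential* for a state $g$ at $(y,y')$ if the function $K'\mapsto g(y^{K'})$ on subsets of $K$ depends on every element of $K$.

**Lemma 8.** *Fix $r$, and suppose $m,H,L\le n^2$, $L\ge1$, and $N\le n^3$. There is $\Lambda\le(H\log n)^{O_r(L)}$ such that the following holds with probability at least $1-n^{-10}$ over independent uniform tables $y,y'$. For every target, every state has at most $\Lambda$ essential sets of size at most $r$.*

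*Proof.* Draw two independent uniform tables and a uniform $\xi\in\{0,1\}^N$. At each position, $\xi$ decides which table supplies $y$ and which supplies $y'$. Fix the two tables and the target. Each state is now a function of $\xi$, and passing to $y^K$ flips the bits in $K$.

*Simplifying the network.* Let $d=\lceil(3r+18)\log n\rceil$, $\Delta=(H+1)d$, and $p_0=1/(36\Delta)$. Suppose all states of one layer have decision trees of depth at most $\Delta$, as the initial states do.

Apply $\mathcal R_{p_0}$. By Lemma 7, applied to the list of leaves of each tree, all these depths fall below $d$ except with probability $m4^{-d}$.

Now fix a row, a head, and one of the at most $2^d$ values of that row's state. List all pairs consisting of a source row and a leaf of its tree, in decreasing order of score and tie priority. The first satisfied leaf gives the selected row and its state. Apply $\mathcal R_{p_0}$ again. Except with probability $mH2^d4^{-d}$, all these lists have trees of depth below $d$. Each state of the next layer then has depth at most $(H+1)d=\Delta$.

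Put $p=p_0^{2L}$, and call a restriction *good* if it leaves every state with depth at most $\Delta$. By induction over layers, $\mathcal R_p$ is good except with probability $\beta=2mHL2^{-d}$.

*Counting in a tree.* Let $K$ be essential at $\xi$ for a tree of depth at most $\Delta$, and let $K'\subsetneq K$. Some element of $K\setminus K'$ is queried on one of the inputs obtained from $\xi$ by flipping a subset of $K'$. Otherwise the function on subsets of $K$ would ignore $K\setminus K'$.

Thus $K$ can be built one element at a time, with at most $2^r\Delta$ choices per step. There are at most $X_0=r(2^r\Delta)^r$ essential sets of size at most $r$.

*Removing the restriction.* Generate $\mathcal R_p$ by choosing its free set independently of $\xi$ and setting the other bits according to $\xi$. Let $X(\xi)$ count a state's essential sets of size at most $r$. Each of them is entirely free with probability at least $p^r$, so
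$$p^rX(\xi)\le X_0+N^r\Pr[\text{not good}\mid\xi].$$
By Markov's inequality, the last term is at most one except with probability $\beta N^r$. This exceptional event is the same for all states. A union bound over targets gives failure probability at most $n\beta N^r\le n^{-10}$. Take $\Lambda=(X_0+1)p^{-r}$. □

## B PROOF OF THE COMMON LOWER BOUND

Define the constants
$$q=\lceil5/\varepsilon\rceil,\qquad r=\ell+2^\ell\cdot3\ell(q+2).$$
Suppose Theorem 5 fails for a sufficiently large $C>4r$. Then the size assumptions of Lemma 8 hold. With its $\Lambda$, put
$$\Gamma=2(L+1)k^{r+2}H\Lambda^2\log^4n,\qquad M=\frac{n^{1-\varepsilon}}{H\Lambda}.$$
For large $C$ we have $\Gamma\le(H\log n)^{CL}$. Hence
$$m\Gamma\le\min\{n/\pi,\ n^{2-\varepsilon}\},\qquad 2(L+1)r<k.\tag{1}$$
Also $\pi\ge1/|\mathcal A|\ge1/n$. All $o(1)$ terms below are uniform over the network's coins.

### B.1 A PLANTED PATH

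Independently choose a uniform table $z$, a uniform word $a\in\mathcal A$, and uniform vertices $u_j\in V_j$ for $j\in[k]$. Set $u_0=s$ and $t=u_k$. The planted positions are $e_j=(j,u_{j-1},a_j)$, and we write $e(J)=\{e_j:j\in J\}$.

For $S\subseteq[k]$, let $z[S]$ be $z$ with the entry at $e_j$ replaced by $u_j$ for each $j\in S$. We call $j$ a *switch*. The target is $t$ for every $S$.

For $f\in[k]$, let $Z_f$ count the vertices of $V_f$ from which $a_{f+1}\cdots a_k$ leads to $t$ when all switches are on. Let $\mathcal Z$ be the event that $Z_f\le\log^3n$ for all $f$.

For fixed $S\subseteq U\subseteq[k]$, define the *$(S,U)$-pair* $(y,y')$ as follows. Set $y=z[S]$. At $e_j$, the table $y'$ equals $z(e_j)$ if $j\in S$, and equals $u_j$ if $j\in U\setminus S$. Its other entries are fresh and uniform. Toggling a switch $j\in U$ thus replaces $y(e_j)$ by $y'(e_j)$.

A *run* of $U$ is a maximal interval in $U$. It is *inner* if it contains neither $1$ nor $k$. The *entrance* of a run beginning at $j$ is $u_{j-1}$.

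**Lemma 9 (Hidden entrances).** *For the $(S,U)$-pair:*

*(a) $y,y'$ are independent uniform tables, independent of $a$ and $(u_j)_{j\in[k]\setminus U}$.*

*(b) Given $(y,y',a,t)$, the entrances of the inner runs are independent and uniform.*

*(c) Suppose $f=\max([k]\setminus U)$ exists and $S$ contains all switches above $f$. Let $E$ be an event determined by $y,y',a,t$ and the inner entrances. Then*
$$\Pr[E\cap\mathcal Z]\le\log^3n\cdot{\Pr}^*[E],$$
*where under $\Pr^*$ all these variables are independent and uniform.*

*Moreover, $\Pr[\mathcal Z]=1-o(1)$.*

*Proof.* Condition on $a$ and $(u_j)_{j\notin U}$, and reveal the levels in order. The position $e_j$ is known before level $j$ is revealed. The level-$j$ entries of $y,y'$ are then a fixed arrangement of independent uniform variables not yet revealed. This proves (a).

For (b), we may assume $U\ne[k]$ and put $f=\max([k]\setminus U)$. For $j\in U$, the vertex $u_j$ is the entry at $e_j$ of $y$ if $j\in S$, and of $y'$ otherwise. Hence $t$ is a function of $(y,y',a,u_f)$. The inner entrances are distinct variables $u_j$ with $j\notin U$ and $1\le j<f$. So (b) follows from (a).

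In (c), $y$ agrees with the fully planted table above level $f$. Condition on $y,y',a$ and the inner entrances. The probability that $t=t_0$ is the number of vertices of $V_f$ leading to $t_0$ along $a$, divided by $n$. On $\mathcal Z$, the value taken by $t$ therefore has conditional probability at most $(\log^3n)/n$. Summing over $t_0$ proves (c).

Finally, apply (a) with $S=U=[k]$. The fully planted table is uniform, and the planted path is the walk of $a$ from $s$. A walk from another vertex of $V_f$ uses different entries until it merges with this path, which happens with probability $1/n$ per level. So $\mathbb EZ_f\le k+1$, and $\mathcal Z$ fails with probability at most $k(k+1)/\log^3n$. □

### B.2 THREE LIKELY EVENTS

For an interval $W\subseteq[k]$, let $\overline W=[k]\setminus W$, and let $W^\circ$ be $W$ without its endpoints. For a state $g$, let $\operatorname{dep}_W(g)\subseteq W$ be the set of switches on which the function
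$$T\longmapsto g\bigl(z[\overline W\cup T]\bigr),\qquad T\subseteq W,$$
depends. Shrinking $W$ fixes more switches on, so
$$W'\subseteq W\quad\Longrightarrow\quad\operatorname{dep}_{W'}(g)\subseteq\operatorname{dep}_W(g).\tag{2}$$

We use three further terms.

- A set of switches is *short* if it lies in an interval of $\ell$ integers.
- A state $g$ is *exposed* if, for some $W$, the set $\operatorname{dep}_W(g)$ is a nonempty subset of $W^\circ$ of size at most $r$.
- The *shortlist* of a row, at a given layer and input, consists of the rows ranked in the top $\lfloor M\rfloor$ by at least one of its heads.

**Lemma 10.** *With probability $1-o(1)$, all of the following hold.*

*(G1) Whenever $\operatorname{dep}_W(g)\subseteq W^\circ$ and $|\operatorname{dep}_W(g)|\le r$, this set is short.*

*(G2) At most $M$ states are exposed, and the output state is not exposed.*

*(G3) There are no row $w$, layer $\tau\ge1$, sets $S\subseteq U$, and nonempty short sets $J_1,\dots,J_q\subseteq U$ with both of these properties:*

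- *the minima of the $J_i$ begin distinct inner runs of $U$;*
- *for each $i$, the set $e(J_i)$ is essential at the $(S,U)$-pair for some $\sigma_v^{\tau-1}$, where $v$ is on the layer-$\tau$ shortlist of $w$ on input $z[S]$.*

*Proof.* Fix $g$, $W$, and a nonempty $J\subseteq W^\circ$ with $|J|\le r$. Use the pair with $S=\overline W$ and $U=\overline W\cup J$. The runs of $J$ are exactly the inner runs of $U$, and Lemma 9(c) applies with $f=\max W$. If $\operatorname{dep}_W(g)=J$, then $e(J)$ is essential for $g$ at this pair.

Under $\Pr^*$, condition on $(y,y',t)$. Outside the exceptional event of Lemma 8, there are at most $\Lambda$ candidates for $e(J)$. Each candidate prescribes the entrance of every run of $J$ and the letters of $a$ on $J$. It therefore equals $e(J)$ with probability at most $1/n$.

If $J$ is not short, it has either two runs or a run of length at least $\ell+1$. The probability is then at most $\max\{n^{-2},\pi/n\}=\pi/n$. Absorbing the error $n^{-10}$ gives
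$$\Pr[\mathcal Z\text{ and }\operatorname{dep}_W(g)=J]\le2\Lambda\log^3n\cdot\begin{cases}1/n&\text{always},\\ \pi/n&\text{if $J$ is not short}.\end{cases}\tag{3}$$

There are $m(L+1)$ states and at most $k^{r+2}$ pairs $(W,J)$. By (1) and (3), the probability that $\mathcal Z$ holds and (G1) fails is at most $1/\log n$.

The expected number of exposed states, counted on $\mathcal Z$, is at most
$$2m(L+1)k^{r+2}\Lambda(\log^3n)/n\le M/\log n.$$
Also, (1) gives $\Lambda\le n^{1-\varepsilon/2}$, so the output state is exposed with probability $o(1)$. Markov's inequality now gives (G2).

For (G3), fix $w,\tau,S,U$ and sets $J_i$ with the first property, and condition on $(y,y',a,t)$. This determines the shortlist. Outside the exceptional event of Lemma 8, its rows have at most $HM\Lambda=n^{1-\varepsilon}$ essential sets of size at most $r$ in total.

The second property confines each of $q$ distinct inner entrances to at most $n^{1-\varepsilon}$ values. By Lemma 9(b), it has probability at most $n^{-\varepsilon q}+n^{-10}\le2n^{-5}$. The number of choices is at most $mL3^kk^{\ell q}\le n^4$, so a union bound applies. □

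### B.3 ONE LAYER ADVANCES A CONSTANT DISTANCE

The argument in this subsection is deterministic. Let
$$W_\tau=[\,1+(\tau+1)r,\ k-(\tau+1)r\,],\qquad-1\le\tau\le L.$$
By (1), each of these intervals contains $j^*=\lceil k/2\rceil$.

**Lemma 11.** *Assume (G1)–(G3). For every state $g$ of layer $\tau$, the set $\operatorname{dep}_{W_\tau}(g)$ is short, and it is empty unless $g$ is exposed.*

*Proof.* We first show that it suffices to prove
$$|\operatorname{dep}_{W_{\tau-1}}(g)|\le r.\tag{4}$$
Given (4), let $W'$ extend from the first to the last element of $W_{\tau-1}\setminus\operatorname{dep}_{W_{\tau-1}}(g)$. Then $W_\tau\subseteq W'\subseteq W_{\tau-1}$. By (2), $\operatorname{dep}_{W'}(g)$ has at most $r$ elements and avoids the endpoints of $W'$. It is short by (G1), and it is empty unless $g$ is exposed. Applying (2) again gives the conclusion for $W_\tau$.

An initial state reads one token, so (4) holds for $\tau=0$. Now assume the lemma for layer $\tau-1$, and let $g=\sigma_w^\tau$. Write $W=W_{\tau-1}$ and $I_v=\operatorname{dep}_W(\sigma_v^{\tau-1})$. Every $I_v$ is short, and by (G2) at most $M$ of them are nonempty.

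*Fixing the query.* For $P\subseteq I_w$, consider the face
$$F_P=\{T\subseteq W:T\cap I_w=P\}.$$
The preceding state of $w$ is constant on this face. Call $v$ a *winner* if $I_v\ne\emptyset$ and some head of $w$ selects $v$ somewhere on $F_P$. Let $Y_P$ be the union of $I_v$ over all winners.

*There are few separated winners.* Call a family of winners *separated* if their sets $I_v$ lie in $W^\circ$ and have distance at least two from one another and from $I_w$. Suppose $v_1,\dots,v_q$ are separated. Put $J_i=I_{v_i}$, and choose $T_i\in F_P$ at which some head selects $v_i$. Define
$$S=\overline W\cup P\cup\bigcup_i(T_i\cap J_i),\qquad U=\overline W\cup P\cup\bigcup_iJ_i.$$

Compare the inputs $z[S]$ and $z[\overline W\cup T_i]$. They give the same preceding state to $w$, to $v_i$, and to every row with $I_v=\emptyset$. So on $z[S]$, the head that selected $v_i$ still ranks it above all rows with $I_v=\emptyset$. At most $M$ rows remain, including $v_i$. Hence every $v_i$ is on the shortlist of $w$ on the single input $z[S]$.

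The preceding state of $v_i$ depends on exactly the switches $J_i$ within $W$, so $e(J_i)$ is essential for it at the $(S,U)$-pair. By separation, every run of $J_i$ is an inner run of $U$. This contradicts (G3).

*Counting switches.* Take a maximal separated family, which has at most $q-1$ members. By maximality, every winner's set is within distance one of an endpoint of $W$, of $I_w$, or of a member's set. These are at most $q+2$ short sets. Each winner's set is itself short, so it lies in the distance-$\ell$ neighborhood of one of them. Therefore $|Y_P|\le3\ell(q+2)$.

On $F_P$, each head selects the best row among the winners and the rows with $I_v=\emptyset$. The states of these rows depend only on $Y_P$. Consequently
$$\operatorname{dep}_W(g)\subseteq I_w\cup\bigcup_{P\subseteq I_w}Y_P.$$
This set has at most $\ell+2^\ell\cdot3\ell(q+2)=r$ elements, which proves (4). □

### B.4 THE OUTPUT MISSES THE MIDDLE EDGE

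Let $x^+$ be the input with all switches on, and let $x^-$ have only $j^*$ off. By Lemmas 10 and 11, the output state has no dependence on $W_L$ with probability $1-o(1)$. The network then gives the same answer on $x^+$ and $x^-$.

The input $x^+$ is always a yes-instance. For $x^-$, apply Lemma 9(a) with $S=U=[k]\setminus\{j^*\}$. Its table is uniform, and $t$ is reached along $a$ from an independent uniform vertex of $V_{j^*}$.

Let $X_j\subseteq V_j$ be the set reached from $s$ in $x^-$ by prefixes of words in $\mathcal A$, so $|X_j|\le|\mathcal A|$. The walk to $t$ starts in $X_{j^*}$ with probability at most $|\mathcal A|/n$. While it is outside $X_j$, its next entry is independent of those determining $X_{j+1}$. It therefore enters $X_{j+1}$ with probability at most $|\mathcal A|/n$. Thus $x^-$ is a yes-instance with probability at most $(k+1)|\mathcal A|/n=o(1)$.

Averaging over the coins, the error probabilities on $x^+$ and $x^-$ sum to at least $1-o(1)$. This exceeds $2\delta$, which proves Theorem 5. □

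## C TASK BOUNDS AND CONSTRUCTIONS

Every address below is an affine function of stored integers. Such gathers, integer comparisons, and clocked phases can be implemented in a shared constant-width block using the primitives of Anonymous (2026, Appendix C).

### C.1 PROOF OF THEOREM 3

*Linear work.* CoT emits one vertex per hop, after gathering the next label and the corresponding table entry. After each word it emits a flag recording whether $t$ has been reached so far. This costs $O(N+Qk)=O(N)$.

A loop keeps the input frozen and assigns one mutable row to each word. Every row advances one hop per call, and one row scans the $Q$ results. This takes $O(k)$ calls and $O(N)$ work.

*Few calls.* Assign a row to each triple of a word, a level, and a vertex. Two gathers give the next vertex along that word. Then $\lceil\log k\rceil$ rounds of pointer doubling give the final vertex. One gather per word retrieves its endpoint from $s$, and one scan looks for $t$. The work is $O(N+nQk\log k)$.

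*Lower bound.* Let $\ell=\lceil1/\varepsilon\rceil$, so that $D^{\ell+1}\ge Q$. Choose $Q$ distinct strings of length $\ell+1$, and repeat each periodically to length $k$. Fix these words as the query list. Any $\ell+1$ consecutive positions determine the word, so the list is $(\ell,1/Q)$-spread.

Apply Theorem 5 with $\varepsilon/2$. Since $Q\le n$, either $L>k/C$ or
$$n^{1-\varepsilon}Q\ge m>n^{1-\varepsilon/2}Q\,(H\log n)^{-CL}.$$
The second case gives $L=\Omega(g_n)$. Since $L=O(R+1)$ and $k\ge k_0$, part (iii) follows. □

### C.2 PROOF OF THEOREM 4

*Linear work.* Use the linear-work algorithms above with the fixed list of all $D^k\le\sqrt n$ words.

*Upper bound.* Let $b=\lceil2k/R\rceil$. Split the levels into blocks of length at most $b$, and subdivide each block by a balanced binary tree. This gives at most $2k$ intervals.

Assign a row to each interval, starting vertex, and word on that interval. It obtains its endpoint by two successive gathers from rows for the two halves, or from the input if the interval has length one. All endpoints are correct after $\lceil\log b\rceil+1$ calls.

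Next, one row per word of $[D]^k$ crosses one block per call. It reads its subword indices from at most $kD^k$ input-independent records. A final scan looks for $t$.

The number of calls is $\lceil\log b\rceil+\lceil k/b\rceil+O(1)$, which is at most $R$ for large $K$. The work is $O(RknD^b)$. The assumed range gives $b\le3k/R$ and $R\le D^{k/R}$, so the work is $N\cdot D^{O(k/R)}$.

*Lower bound.* Convert the loop to a network with $L=\Theta(R)$ layers. Let $C$ be the constant of Theorem 5 for $\varepsilon=1/2$ and $\ell=1$. Put
$$k'=CL,\qquad b=\lfloor k/k'\rfloor,\qquad D'=D^b,\qquad n'=\lfloor n/D'\rfloor.$$
For small $c$ we have $b\ge4$ and $b=\Theta(k/R)$. Also $D'\le n^{1/8}$, because $k'\ge4$ and $D^k\le\sqrt n$.

Embed an instance with parameters $(n',D',k')$ by replacing each vertex's outgoing edges with a $D$-ary tree of depth $b$. At most $n$ vertices per level are needed. Fill the remaining levels with identity edges, and give unused vertices fixed entries. This preserves reachability, and each new token is a function of at most one old token.

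The set $[D']^{k'}$ is $(1,D'^{-2})$-spread and has size at most $\sqrt n\le n'/\log^2n'$. Moreover, $k'\le\log n'$ and $n'D'^2\le n'^{3/2}$. Theorem 5 gives $m>n'D'^2(H\log n)^{-CL}$, so
$$\frac mN\ge\frac{D^{b-1}}{2k(H\log n)^{CL}}.$$
The logarithm of the denominator is $O(R\log\log n)$. The range of $R$ gives $b\log D=\Omega(c^{-2}R\log\log n)$. For small $c$, the denominator is therefore at most $D^{b/4}$, and $m\ge ND^{b/2}$. □

## D SIMULATIONS

*Proof of Corollary 6.* The lower-bound proofs use only Definition 1, so it suffices to convert each model to a network.

(a) Use one row per processor and one per input cell. A processor's state contains its whole history, including its writes. To read an address, a head ranks the processors that have written there by the time of their last such write, and then by priority. Below them it ranks the input cell at that address, if there is one, and then all other rows. The selected state determines the cell's content. One layer simulates one step, and one more reads the answer.

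(b) Use one row per gate and one per input bit. An OR gate's head prefers a true input, and an AND gate's head prefers a false input. The selected state determines the gate's value. A NOT gate reads its single input.

(c) We may assume $m\le n^2$ and $L\le\log n$, since otherwise the bounds already hold. Adding independent standard Gumbel variables to the scores makes the best row a sample from the softmax distribution. These variables are input-independent coins.

Replace each softmax head by $O(\eta^{-2}\log n)$ such hard heads, and average the selected values. Conditional on the earlier layers, Hoeffding's inequality bounds the error in each coordinate. By a union bound, all head outputs are within $\eta$ of the corresponding softmax averages with probability $1-o(1)$. Tolerance then gives a correct answer. The resulting network has the same rows and layers, and polylogarithmically many heads. □
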